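\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breaklinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\wntsc}{\textbf{weak-NTSC}}
\newcommand{\tight}{\textbf{Tight}}

\title{Finding tight clusters, and counting them, without separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
Call a set of points $S$ tight if $\sigma(S)$, its largest standard deviation in any direction, is small. Known algorithms that find tight clusters, or their number $k$, assume that the cluster means are far apart. We determine what polynomial time can achieve without any separation. First, we give a constant factor approximation for the tightest subset of any prescribed size $h$. This problem was posed by Bhattacharyya, Kannan and Kumar, who proved it APX-hard, and earlier methods lose a factor that grows with $n/h$. It follows that their weak no-tight-sub-cluster condition can be checked up to a constant. Second, we find the threshold for the number of clusters. If the data can be partitioned into $k$ clusters with $\sigma\le\sigma_0$, we cover it by $O(k\log n)$ sets with $\sigma=O(\sigma_0)$, and partition it into $O(k\log n)$ sets with $\sigma=O(\sigma_0\sqrt{\log n})$. On the other hand, for some constant $c>0$ it is NP-hard to do either with $ck\log n$ sets, even if $\sigma$ may be as large as $n^{c}\sigma_0$. The main tool is a search tree of logarithmic depth, in which a semidefinite program at each node either finds a tight set or supplies a two-way branch.

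\section{Introduction}

Algorithms for $k$-means take $k$ as part of their input. Bhattacharyya, Kannan and Kumar~\cite{BKK} asked how $k$ can be read off from the data. They observed that in high dimension the $1$-means cost of a set $S$ cannot tell one cluster from two, and they measured tightness instead by
\[
\sigma(S)^2=\max_{|v|=1}\frac1{|S|}\sum_{x\in S}\bigl(v\cdot(x-\mu(S))\bigr)^2 ,
\]
where $\mu(S)$ is the mean of $S$. The same quantity underlies algorithmic robust statistics and the study of mixtures with bounded covariance.

In the setting of~\cite{BKK}, a set $P$ of $n$ points has an unknown ground truth partition $C_1,\dots,C_k$, with $|C_j|\ge w_0n$ and $\sigma(C_j)\le\sigma_0$. They prove that the data determines $k$ under two conditions. The means must be $\mathrm{poly}(1/w_0)$ standard deviations apart, and no large subset of a cluster may be much tighter than the cluster (\wntsc). This suggests trying each $k$ in turn, computing a clustering, and checking it for tight sub-clusters. They point out that both steps are problematic, prove that finding the tightest subset of a given size is APX-hard, and then use separation to avoid the two steps. Two questions about arbitrary data remain.
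\begin{itemize}
\item How well can the tightest subset of a given size be approximated?
\item How well can we approximate the number of tight clusters that the data consists of, and find such clusters?
\end{itemize}
This paper answers both questions up to constant factors. The answer to the first is a constant.

\begin{theorem}\label{thm:one}
There is an absolute constant $C$ and a deterministic polynomial time algorithm which, given $n$ points $P$ in $\R^d$ and any integer $1\le h\le n$, finds $T\subseteq P$ with $|T|=h$ and
\[
\sigma(T)\le C\cdot\min\{\sigma(S):S\subseteq P,\ |S|=h\}.
\]
\end{theorem}

The answer to the second is $\Theta(\log n)$, as Theorems~\ref{thm:many} and~\ref{thm:hard} below show.

\subsection{Our Contributions}
\begin{itemize}
\item A constant factor approximation for the tightest subset of every size (Theorem~\ref{thm:one}). To our knowledge this is the first ratio that does not grow with $n/h$. By the APX-hardness in~\cite{BKK}, only the value of the constant can be improved.
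\item More generally, a constant factor approximation for minimizing $\sigma$ over any polytope of probability distributions on the data (Theorem~\ref{thm:polytope}). This is a non-convex problem.
\item A polynomial time test for \wntsc, up to a constant factor (Corollary~\ref{cor:check}).
\item Clustering with no separation and no knowledge of $k$ or $w_0$, at the price of a logarithmic factor in the number of clusters (Theorem~\ref{thm:many}).
\item A matching lower bound. With a slightly smaller logarithmic factor, even a polynomial loss in $\sigma$ is NP-hard to achieve (Theorem~\ref{thm:hard}). In particular, minimizing $\max_j\sigma(C_j)$ over partitions into $k$ clusters is NP-hard to approximate within $n^c$, whereas $k$-means and $k$-center have constant factor approximations.
\end{itemize}

\subsection{Informal statement of results and Our Techniques}

\paragraph{One cluster.}
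If we knew the mean of the best set $S$, then finding tight weights around it would be a semidefinite program. The difficulty is the mean. Every point of $S$ can be about $\sqrt h\,\sigma(S)$ away from $\mu(S)$, so data points are poor centers. List-decoding algorithms locate $\mu(S)$ only to within about $\sqrt{n/h}\,\sigma(S)$.

We use a probability distribution $q$ on the data, the \emph{anchor}, in place of a center. A semidefinite program looks for a set in which each point is close, in an averaged spectral sense, to three quarters of the anchor. Any two points then share much of the anchor, and so the set is tight. If there is no such set, the dual solution gives two sets $X,Y$ of constant $q$-measure, and $S$ almost avoids one of them. We try both possibilities, halving the anchor on $X$ or on $Y$. The correct choice reduces the relative entropy of $S$ with respect to $q$ by a constant. This entropy starts at $\ln(n/h)$, so a binary tree of depth $O(\log(n/h))$ suffices. No point is ever deleted, and for this reason the losses at different levels do not add up.

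\paragraph{Many clusters.}
The search works under arbitrary linear side constraints, so it can drive a greedy covering algorithm. There are three natural kinds of output: a cover by subsets, a partition, and a \emph{mixture}, in which a point may be split among clusters.

\begin{theorem}\label{thm:many}
Suppose $P$ has a partition into $k$ clusters, each with at least $w_0n$ points and with $\sigma\le\sigma_0$. Given only $P$ and $\sigma_0$, we can find each of the following in deterministic polynomial time:
\begin{enumerate}
\item[(a)] a cover of $P$ by $O(k\log n)$ subsets, each with $\sigma=O(\sigma_0)$;
\item[(b)] a partition of $P$ into $O(k\log n)$ subsets, each with $\sigma=O(\sigma_0\sqrt{\log n})$;
\item[(c)] a mixture with $O(k\log(2/w_0))$ components, each with $\sigma=O(\sigma_0)$.
\end{enumerate}
\end{theorem}

One may always take $w_0=1/n$, so cluster sizes are unrestricted. All three outputs are \emph{weighted covers} (see Section~\ref{sec:prel}). The next theorem therefore shows that the number of clusters is optimal in all three parts.

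\begin{theorem}\label{thm:hard}
There is a constant $c>0$ for which it is NP-hard, given $P$ and $k$, to distinguish the following cases.
\begin{itemize}
\item[] {\bf Yes:} $P$ has a partition into $k$ clusters with $\sigma\le1$. Moreover, this partition satisfies \wntsc, $w_0\ge1/k^2$ and $n\ge100/w_0^5$.
\item[] {\bf No:} every weighted cover of $P$ by at most $ck\ln n$ weighted sets has a member with $\sigma>n^c$.
\end{itemize}
\end{theorem}

The Yes instances satisfy all the hypotheses of the identifiability theorem of~\cite{BKK} except separation. The reduction is from Set Cover, and uses the fact that a large cluster can hold distant points if they lie in different directions. Elements become distant points, and each set becomes a collection of large groups of points. A group can hold its own elements and few others. When a group is not used, its points scatter cheaply to other clusters, but the elements cannot follow them.

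We have not optimized constants, and those in our algorithm are large. We do not know whether the factor $\sqrt{\log n}$ in Theorem~\ref{thm:many}(b) is needed. Our test also does not extend to the stronger condition of~\cite{BKK}, which concerns projections on all lines.

\subsection{Related Work}

The closest work is~\cite{BKK}, together with that of Diakonikolas, Kane, Lee and Pittas~\cite{DKLP}. The latter reduces the separation to $O(1/\sqrt{w_0})$ standard deviations when $w_0$ is known, using a related ``no large sub-cluster'' condition for non-uniform weights. It notes that the search for a tight subset is non-convex because the center is unknown, and relaxes the spectral norm to a Ky Fan norm.

For $h\ge(1-\varepsilon)n$ with $\varepsilon$ small, robust mean estimation finds the center to within $O(\sigma)$~\cite{DKKLMS,SCV,CDG}, which gives a constant factor for the weighted problem. For small $\alpha=h/n$, list-decodable mean estimation, introduced in~\cite{CSV}, has error of order $\sigma/\sqrt\alpha$. The multi-filter algorithms of~\cite{DKS,DKK} are the nearest relatives of our search, since they also branch on one-dimensional projections. They lose part of the hidden set at each level, and keeping the total loss small costs a factor $\mathrm{polylog}(1/\alpha)$ in $\sigma$. Subset selection with the trace of the covariance in place of its norm is studied in~\cite{SA}; for that objective a data point is a good center.

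Kumar and Kannan~\cite{KK}, Awasthi and Sheffet~\cite{AS} and Sinop~\cite{Sinop} work with the spectral norm of the deviations of all points from their centers. That quantity sums over clusters, and is a different objective from $\max_j\sigma(C_j)$.

Several ingredients are borrowed. The entropy potential is that of multiplicative weights~\cite{LW}, and entropy plays a similar role in global correlation rounding~\cite{BRS,RT}. Writing a clustering cost through pairs of points is standard~\cite{PW}. The alternative between a heavy ball and a well-spread random projection is familiar from sparsest cut~\cite{ARV}. Our rounding uses the barrier method of Batson, Spielman and Srivastava~\cite{BSS}, as in~\cite{Youssef}. The greedy algorithm follows Young's method for mixed packing and covering~\cite{Young}.

\subsection{Preliminaries}\label{sec:prel}

The points $x_1,\dots,x_n$ of $P$ need not be distinct, and we identify them with their indices. We assume $n\ge2$. A \emph{weighted set} is a nonzero vector $s\in[0,1]^n$, and $|s|=\sum_is_i$. Subsets and probability distributions are special cases. For $a\in\R^n$ we write $a(s)=\sum_ia_is_i$; in particular $a(X)=\sum_{i\in X}a_i$ for a subset $X$. Define
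\[
\mu(s)=\frac1{|s|}\sum_is_ix_i,\qquad V(s,c)=\sum_is_i(x_i-c)(x_i-c)^T,\qquad \sigma(s)^2=\frac{\|V(s,\mu(s))\|}{|s|},
\]
where $\|\cdot\|$ is the spectral norm. Weighted sets $s^1,\dots,s^N$ form a \emph{weighted cover} if $\sum_rs^r_i\ge1$ for every $i$. They form a \emph{mixture} if equality holds for every $i$.

\medskip\noindent
{\bf Weak No Tight Sub-cluster Condition~\cite{BKK}.} A cluster $C_j$ satisfies \wntsc\ if every $T\subseteq C_j$ with $|T|\ge\sqrt n\log n/100$ has $\sigma(T)^2\ge|T|^2\sigma(C_j)^2/(125|C_j|^2)$.

\begin{claim}\label{cl:basic}
\begin{enumerate}
\item[(i)] If $s\le s'$ coordinatewise, then $|s|\sigma(s)^2\le\|V(s',c)\|$ for every $c\in\R^d$.
\item[(ii)] The variance of $s$ along a unit vector $v$ is $\frac1{2|s|^2}\sum_{i,j}s_is_j(v\cdot(x_i-x_j))^2$.
\item[(iii)] Any two points $x,x'$ of a subset $S$ satisfy $|x-x'|^2\le2|S|\sigma(S)^2$.
\end{enumerate}
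\end{claim}
\begin{proof}
For (i), note that $V(s,\mu(s))\preceq V(s,c)\preceq V(s',c)$. Part (ii) follows by expanding the square. Part (iii) is (i) applied to $\{x,x'\}\subseteq S$ with $c=\mu(S)$.
\end{proof}

We round weights with the following lemma, which is proved in the appendix.

\begin{lemma}\label{lem:select}
Let $s$ be a weighted set. Let $u_i$, for $i$ in the support of $s$, be vectors with $|u_i|\le1$ and $\sum_is_iu_iu_i^T\preceq I$. For any integer $1\le m\le\lceil|s|\rceil$, we can find in polynomial time a subset $T$ of the support with $|T|=m$ and $\|\sum_{i\in T}u_iu_i^T\|\le18$.
\end{lemma}

As usual, we describe semidefinite programs and eigenvector computations as exact. Inverse polynomial accuracy is enough throughout.

Section~\ref{sec:search} gives the search procedure. We deduce Theorem~\ref{thm:one} in Section~\ref{sec:one} and Theorem~\ref{thm:many} in Section~\ref{sec:many}. Section~\ref{sec:hard} proves Theorem~\ref{thm:hard} and is independent of the others.

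\section{Polynomial Time Algorithm for Finding a Tight Distribution}\label{sec:search}

From now on $\kappa=420$.

\begin{theorem}\label{thm:polytope}
Let $\cP$ be a polytope of probability distributions on $P$, given by linear inequalities, and let $h\ge1$ be such that $p_i\le1/h$ for all $p\in\cP$ and all $i$. The procedure $\tight(\cP,h)$ runs in polynomial time, and either fails or returns $p\in\cP$ with $\sigma(p)\le\kappa$. It does not fail if some $p^*\in\cP$ has $\sigma(p^*)\le1$.
\end{theorem}

The value $h=1$ is always allowed. If $\cP$ is empty, the procedure fails at once. Otherwise, for a probability distribution $q$ on $P$, consider the following semidefinite program in the variables $p$ and $z$:
\begin{equation}\label{eq:sdp}
\begin{aligned}
\lambda(q)=\min\quad&\Bigl\|\sum_{i,j}z_{ij}(x_i-x_j)(x_i-x_j)^T\Bigr\|\\
\text{subject to}\quad&p\in\cP,\qquad\sum_jz_{ij}=p_i,\qquad0\le z_{ij}\le\tfrac43\,p_iq_j\qquad\text{for all }i,j.
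\end{aligned}
\end{equation}
The constraints are linear because $q$ is fixed. They are satisfied by any $p\in\cP$ with $z_{ij}=p_iq_j$. The procedure is given in Figure~\ref{fig:tight}.

\begin{figure}[h]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
Explore a binary tree of depth $\lfloor400\ln(n/h)\rfloor$. Each node has an anchor $q$, and the anchor of the root is uniform on $P$. At each node do the following.
\begin{enumerate}
\item Solve~\eqref{eq:sdp}. If $\lambda(q)\le58000$, halt and return the optimal $p$.
\item Otherwise compute the sets $X,Y$ of Lemma~\ref{lem:split}.
\item The anchor of the first child is obtained by halving $q$ on $X$ and renormalizing. The anchor of the second child is obtained in the same way from $Y$.
\end{enumerate}
If no node halts, report failure.
\end{minipage}}
\caption{$\tight(\cP,h)$}\label{fig:tight}
\end{figure}

\paragraph{Analysis}
We first show that a cheap solution is tight, whatever the anchor is.

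\begin{lemma}\label{lem:primal}
If $(p,z)$ is feasible for~\eqref{eq:sdp} and has value $\lambda$, then $\sigma(p)^2\le3\lambda$.
\end{lemma}
\begin{proof}
Fix a unit vector $v$ and put $y_i=v\cdot x_i$. For $i$ in the support of $p$, let $\zeta_{ij}=z_{ij}/p_i$ and $G_i=\sum_j\zeta_{ij}(y_i-y_j)^2$. Then $\sum_ip_iG_i\le\lambda$. Each row of $\zeta$ is a probability distribution bounded by $\frac43q$. So for any two rows $i,i'$,
\[
\sum_j\min(\zeta_{ij},\zeta_{i'j})=2-\sum_j\max(\zeta_{ij},\zeta_{i'j})\ge\tfrac23 .
\]
Multiply the inequality $(y_i-y_{i'})^2\le2(y_i-y_j)^2+2(y_{i'}-y_j)^2$ by $\min(\zeta_{ij},\zeta_{i'j})$ and sum over $j$. This gives $(y_i-y_{i'})^2\le3(G_i+G_{i'})$. By Claim~\ref{cl:basic}(ii), the variance of $p$ along $v$ is at most $3\sum_ip_iG_i\le3\lambda$.
\end{proof}

The next lemma is the key step. It handles anchors that have no cheap solution.

\begin{lemma}\label{lem:split}
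Suppose $\lambda(q)>58000$. In polynomial time we can find $X,Y\subseteq P$ with $q(X),q(Y)\ge\frac1{100}$ such that every $p^*\in\cP$ with $\sigma(p^*)\le1$ satisfies
\[
\min\bigl(p^*(X),p^*(Y)\bigr)\le\tfrac1{400}.
\]
\end{lemma}
\begin{proof}
The norm of a positive semidefinite matrix $A$ is the maximum of $\tr(MA)$ over $M\succeq0$ with $\tr M=1$. By the minimax theorem, the dual of~\eqref{eq:sdp} gives one such $M$ for which
\begin{equation}\label{eq:dual}
\sum_{i,j}z_{ij}|x_i-x_j|_M^2>58000\quad\text{for every feasible }(p,z).
\end{equation}
Here $|x|_M=\sqrt{x^TMx}$, which is a seminorm. Let $B(c,r)=\{i:|x_i-c|_M\le r\}$.

Let $p^*\in\cP$ have $\sigma(p^*)\le1$, and let $\mu=\mu(p^*)$. Since $\tr M=1$,
\begin{equation}\label{eq:second}
\sum_ip^*_i|x_i-\mu|_M^2\le1 .
\end{equation}
We claim that
\begin{equation}\label{eq:light}
q(B(\mu,240))<\tfrac34 .
\end{equation}
If not, let $q'$ be $q$ conditioned on this ball. Then $q'\le\frac43q$, so $z_{ij}=p^*_iq'_j$ is feasible. Since $\mu$ is the mean of $p^*$, the left side of~\eqref{eq:dual} equals
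\[
\sum_ip^*_i|x_i-\mu|_M^2+\sum_jq'_j|x_j-\mu|_M^2\le1+240^2<58000,
\]
a contradiction. We now consider two cases. The cases, and the sets $X,Y$, depend only on $q$ and $M$.

\emph{Case 1: some data point $x_l$ has $q(B(x_l,80))\ge\frac34$.} Take $X=Y=B(x_l,80)$. By~\eqref{eq:light}, this ball is not contained in $B(\mu,240)$, so $|x_l-\mu|_M>160$. Every $i\in X$ therefore has $|x_i-\mu|_M>80$. By~\eqref{eq:second}, $p^*(X)\le1/6400$.

\emph{Case 2: there is no such point.} Draw $i,j$ independently from $q$. Then $|x_i-x_j|_M>80$ with probability more than $\frac14$. Write $M=\sum_t\lambda_te_te_t^T$ in an orthonormal eigenbasis, and put $v=\sum_t\varepsilon_t\sqrt{\lambda_t}\,e_t$, where the $\varepsilon_t$ are $4$-wise independent uniform signs. Then $v$ is always a unit vector. For each $x$ we have $\E(v\cdot x)^2=|x|_M^2$ and $\E(v\cdot x)^4\le3|x|_M^4$. The Paley--Zygmund inequality gives $|v\cdot x|\ge|x|_M/2$ with probability at least $\frac3{16}$. Hence some $v$ satisfies
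\begin{equation}\label{eq:spread}
\Pr_{i,j\sim q}\bigl[\,|v\cdot(x_i-x_j)|>40\,\bigr]>\tfrac3{64}.
\end{equation}
The signs can be taken from a sample space of polynomial size~\cite{ABI}, so we can find this $v$.

Let $y_-$ be the smallest number for which $X=\{i:v\cdot x_i\le y_-\}$ has $q(X)\ge\frac1{100}$. Let $y_+$ be the largest number for which $Y=\{i:v\cdot x_i\ge y_+\}$ has $q(Y)\ge\frac1{100}$. The probability that $v\cdot x_i$ or $v\cdot x_j$ lies outside $[y_-,y_+]$ is less than $\frac4{100}<\frac3{64}$. So~\eqref{eq:spread} implies $y_+-y_->40$. It follows that $v\cdot\mu>y_-+20$ or $v\cdot\mu<y_+-20$. Chebyshev's inequality gives $p^*(X)\le\frac1{400}$ in the first case and $p^*(Y)\le\frac1{400}$ in the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:polytope}]
The tree has at most $2(n/h)^{278}$ nodes. By Lemma~\ref{lem:primal}, any output has $\sigma(p)^2\le174000<\kappa^2$.

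Suppose that $p^*$ exists and that no node halts. Consider $\KL(p^*\|q)=\sum_ip^*_i\ln(p^*_i/q_i)$. It is nonnegative at every node, and at most $\ln(n/h)$ at the root. At any node, Lemma~\ref{lem:split} gives $Z\in\{X,Y\}$ with $p^*(Z)\le\frac1{400}$. Let $q'$ be obtained by halving $q$ on $Z$ and renormalizing. Then
\[
\KL(p^*\|q')-\KL(p^*\|q)=p^*(Z)\ln2+\ln\Bigl(1-\frac{q(Z)}2\Bigr)\le\frac1{400}-\frac1{200}=-\frac1{400}.
\]
Follow these choices from the root to a leaf, and make one more at the leaf. This is more than $400\ln(n/h)$ steps, so the relative entropy becomes negative, a contradiction.
\end{proof}

\section{Finding the Tightest Sub-cluster}\label{sec:one}

For an integer $h$ and a data point $x_l$, let $\cP_{h,l}$ be the polytope of probability distributions $p$ such that $p_i\le1/h$ for all $i$, and $p_i=0$ whenever $|x_i-x_l|^2>2h$. By Claim~\ref{cl:basic}(iii), it contains the uniform distribution on any set $S$ with $l\in S$, $|S|=h$ and $\sigma(S)\le1$.

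\begin{lemma}\label{lem:round}
Let $p\in\cP_{h,l}$ have $\sigma(p)\le\kappa$, and let $s\le hp$ be a weighted set. For any integer $1\le m\le\lceil|s|\rceil$ we can find, in polynomial time, a set $T$ of $m$ points in the support of $s$ with $\|V(T,\mu(p))\|\le18\kappa^2h$.
\end{lemma}
\begin{proof}
The support of $p$ has diameter at most $\sqrt{8h}$, and $\mu(p)$ lies in its convex hull. So the vectors $u_i=(x_i-\mu(p))/(\kappa\sqrt h)$ have length at most $1$ on the support. Also $\sum_is_iu_iu_i^T\preceq V(p,\mu(p))/\kappa^2\preceq I$. Now apply Lemma~\ref{lem:select}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $S$ be optimal. If $\sigma(S)=0$, then $h$ points coincide, and we output them. Otherwise let $D$ be the diameter of $S$, so that $D/\sqrt{2h}\le\sigma(S)\le D$. One of the numbers $2^{-t}|x_i-x_j|$ with integer $0\le t\le\log_2(2n)$ therefore lies in $[\sigma(S),2\sigma(S)]$.

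For each such positive number, rescale the data so that it equals $1$, and run $\tight(\cP_{h,l},h)$ for every $l$. Round each output $p$ by Lemma~\ref{lem:round} with $s=hp$ and $m=h$. Return the tightest set found. For the correct scale and $l\in S$, the procedure succeeds, and Claim~\ref{cl:basic}(i) gives $\sigma(T)^2\le18\kappa^2$. So the theorem holds with $C=2\sqrt{18}\,\kappa<3600$.
\end{proof}

Running this algorithm for every $h$ gives the following test.

\begin{corollary}\label{cor:check}
Given a set $S$ and thresholds $f(1),\dots,f(|S|)$, we can in polynomial time either find $T\subseteq S$ with $\sigma(T)<f(|T|)$, or correctly conclude that every $T\subseteq S$ has $\sigma(T)\ge f(|T|)/C$. In particular, we can either exhibit a violation of \wntsc, or certify that it holds with $125C^2$ in place of $125$.
\end{corollary}

The corollary applies equally to the no large sub-cluster condition of~\cite{DKLP}.

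\section{Polynomial Time Algorithms for Clustering without Separation}\label{sec:many}

In this section we prove Theorem~\ref{thm:many}. The case $\sigma_0=0$ is trivial, so we scale to $\sigma_0=1$. Both algorithms are greedy. A vector $a$ rewards points that still need to be covered, and a vector $b$ penalizes points that have been used often. The next lemma supplies one greedy step.

\begin{lemma}\label{lem:step}
Given $w_0$ and nonzero vectors $a,b\in\R^n_{\ge0}$, we can find in polynomial time a number $\phi\in[\frac1{4k},1]$, an integer $h\ge w_0n$, an index $l$ and $p\in\cP_{h,l}$, such that $s=hp$ satisfies
\begin{equation}\label{eq:step}
a(s)\ge\phi\,a(P),\qquad b(s)\le4\phi\,b(P)
\end{equation}
and $\sigma(s)\le\kappa$. The value of $k$ is not needed.
\end{lemma}
\begin{proof}
Try every $h\ge w_0n$, every $l$, and every power of two $\phi\in[\frac1{4n},1]$. In each case run \tight\ on $\cP_{h,l}$ with the linear constraints~\eqref{eq:step} added. Return a successful run with the largest $\phi$.

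Let $\alpha_j=a(C_j)/a(P)$ and $\beta_j=b(C_j)/b(P)$. The numbers $\alpha_j$ sum to $1$, and so do the numbers $\frac1{2k}+\frac{\beta_j}2$. Hence $\alpha_j\ge\frac1{2k}+\frac{\beta_j}2$ for some $j$. Take the power of two $\phi$ with $\alpha_j/2<\phi\le\alpha_j$. Then $\phi>\frac1{4k}$ and $\beta_j<4\phi$. For this $\phi$, for $h=|C_j|$ and for $l\in C_j$, the uniform distribution on $C_j$ is feasible. So this run succeeds by Theorem~\ref{thm:polytope}.
\end{proof}

\subsection{Covers and partitions}

Here we use Lemma~\ref{lem:step} with $w_0=1/n$. The algorithm is given in Figure~\ref{fig:cover}.

\begin{figure}[h]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
Set $U\leftarrow P$, and $b_i\leftarrow1$ for all $i$. While $U\neq\emptyset$, do the following.
\begin{enumerate}
\item Apply Lemma~\ref{lem:step}, with $a$ the indicator of $U$, to get $\phi$, $h$ and $s$.
\item By Lemma~\ref{lem:round}, choose a set $T_1$ of $\lceil\phi|U|/2\rceil$ points from $\{i\in U:b_i\le8b(P)/|U|\}$.
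\item By Lemma~\ref{lem:round}, choose a set $T_2$ of $\lceil h/2\rceil$ points from $\{i\in P:b_i\le8\phi\,b(P)/h\}$.
\item Output $T=T_1\cup T_2$. Remove $T$ from $U$, and double $b_i$ for each $i\in T$.
\end{enumerate}
\end{minipage}}
\caption{Covering $P$ by tight sets}\label{fig:cover}
\end{figure}

\begin{lemma}\label{lem:cover}
The algorithm outputs at most $8k\ln n+1$ sets, each with $\sigma^2\le72\kappa^2$. Every point lies in at least one and at most $O(\log n)$ of them.
\end{lemma}
\begin{proof}
By~\eqref{eq:step} and Markov's inequality, the points with $b_i>8b(P)/|U|$ have $s$-weight at most $\phi|U|/2$. Since $s(U)\ge\phi|U|$, the restriction of $s$ to the set in step~2 has weight at least $\phi|U|/2$. Likewise, its restriction to the set in step~3 has weight at least $h/2$. So Lemma~\ref{lem:round} applies in both steps. We get $\|V(T,\mu(s))\|\le36\kappa^2h$ and $|T|\ge h/2$, and hence $\sigma(T)^2\le72\kappa^2$.

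Let $\psi=|T_1|/|U|$, so that $\psi\ge\phi/2\ge\frac1{8k}$. An iteration multiplies $|U|$ by at most $1-\psi$. So the values of $\psi$ in all iterations except the last sum to at most $\ln n$. This bounds the number of iterations. Further,
\[
b(T)\le8\psi\,b(P)+8\phi\,b(P)\le24\psi\,b(P).
\]
An iteration thus multiplies $b(P)$ by at most $1+24\psi$, and at the end $b(P)\le ne^{24(\ln n+1)}$. A point that lies in $t$ sets has $b_i=2^t$, so $t=O(\log n)$.
\end{proof}

This proves Theorem~\ref{thm:many}(a). For part (b), let $\Lambda=O(\log n)$ be the largest number of sets containing a point. Let each point send $1/\Lambda$ units to each set that contains it. A point sends at most one unit, and a set $T$ receives $|T|/\Lambda$. By integrality of flows, we can choose pairwise disjoint subsets of the sets $T$, of sizes $\lfloor|T|/\Lambda\rfloor$. Assign every remaining point to any set containing it, and discard empty parts. The part $D$ inside $T$ has
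\[
|D|\ge\max\bigl(1,\lfloor|T|/\Lambda\rfloor\bigr)\ge|T|/(2\Lambda).
\]
By Claim~\ref{cl:basic}(i), $\sigma(D)^2\le2\Lambda\,\sigma(T)^2=O(\log n)$. This proves part (b).

\subsection{Mixtures}

We now prove Theorem~\ref{thm:many}(c). We stop the greedy process once most points are covered about equally often. The sets already chosen then absorb the other points.

Assume first that $w_0$ is known, and put $\Gamma=100\ln(2/w_0)$. We choose weighted sets $s^1,s^2,\dots$ one at a time. Let $\ell_i=\sum_rs^r_i$ be the current load of point $i$. The next set is given by Lemma~\ref{lem:step} with $a_i=2^{-\ell_i}$ and $b_i=2^{\ell_i}$. We stop as soon as the values of $\phi$ sum to at least $\Gamma$. This takes at most $4k\Gamma+1$ steps, and the sum is then at most $2\Gamma$.

\begin{claim}\label{cl:bad}
Let $B$ be the set of points whose final load is outside $[\Gamma/4,12\Gamma]$. Then $|B|\le w_0^2n/(24\Gamma)$.
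\end{claim}
\begin{proof}
For $0\le y\le1$ we have $2^{-y}\le1-y/2$ and $2^y\le1+y$. By~\eqref{eq:step}, a step multiplies $a(P)$ by at most $1-\phi/2$ and $b(P)$ by at most $1+4\phi$. At the end, $a(P)\le ne^{-\Gamma/2}$ and $b(P)\le ne^{8\Gamma}$. A point of $B$ has $a_i>e^{-\Gamma/4}$ or $b_i>2^{12\Gamma}>e^{8\Gamma+\Gamma/4}$. So $|B|\le2ne^{-\Gamma/4}=2n(w_0/2)^{25}$. The claim follows because $\Gamma\le200/w_0$.
\end{proof}

Put $t^r_i=s^r_i/\ell_i$ for $i\notin B$, and $t^r_i=0$ for $i\in B$. Then $\sum_rt^r_i=1$ outside $B$. Let $m_r=|t^r|$, $c_r=\mu(s^r)$ and $K=96\kappa^2$. Since $|s^r|\ge w_0n\ge2|B|$,
\begin{equation}\label{eq:main}
m_r\ge\frac{|s^r|}{24\Gamma}\ge\frac{|B|}{w_0},\qquad\|V(t^r,c_r)\|\le\frac4\Gamma\,\kappa^2|s^r|\le Km_r .
\end{equation}

\begin{lemma}\label{lem:absorb}
There are nonnegative vectors $\theta^r$ supported on $B$, with $\sum_r\theta^r_i=1$ for all $i\in B$, such that $V(\theta^r,c_r)\preceq17Km_rI$ for all $r$.
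\end{lemma}
\begin{proof}
For $i\in B\cap C_j$, put $\theta^r_i=t^r(C_j)/|C_j\setminus B|$. These numbers sum to $1$ over $r$, and $\theta^r_i\le2t^r(C_j)/|C_j|$. Fix $r$ and a unit vector $v$, and let $\delta_j=v\cdot(\mu(C_j)-c_r)$. For each $i\in C_j$,
\[
\delta_j^2\le2\bigl(v\cdot(x_i-\mu(C_j))\bigr)^2+2\bigl(v\cdot(x_i-c_r)\bigr)^2 .
\]
Summing with weights $t^r_i$ gives $t^r(C_j)\delta_j^2\le2|C_j|+2Km_r\le4Kn$. Also
\[
\sum_{i\in B\cap C_j}\bigl(v\cdot(x_i-c_r)\bigr)^2\le2|C_j|+2|B\cap C_j|\,\delta_j^2 .
\]
Combining these two bounds with $|C_j|\ge w_0n$ and~\eqref{eq:main},
\[
v^TV(\theta^r,c_r)v\le\sum_j\Bigl(4t^r(C_j)+\frac{16Kn|B\cap C_j|}{|C_j|}\Bigr)\le4m_r+\frac{16K|B|}{w_0}\le17Km_r.\qedhere
\]
\end{proof}

The conditions of Lemma~\ref{lem:absorb} form a semidefinite program that does not involve the clusters $C_j$. We solve it and output the weighted sets $t^r+\theta^r$. They form a mixture, and each has $\sigma^2\le18K$ by~\eqref{eq:main} and Claim~\ref{cl:basic}(i).

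If $w_0$ is unknown, we try each of the values $1/n,2/n,\dots,1$. Every run takes polynomial time, because $\phi\ge\frac1{4n}$. We discard runs in which a step fails, and return the mixture with the fewest components among those with $\sigma^2\le18K$. The value $\min_j|C_j|/n$ is among those tried, which completes the proof of Theorem~\ref{thm:many}.

\section{NP-hardness}\label{sec:hard}

We now prove Theorem~\ref{thm:hard}. An instance of Set Cover consists of a ground set $U$, subsets $S_1,\dots,S_m$ and an integer $1\le t\le m$. Put $L=|U|+m$. There is a constant $c_0\in(0,1)$ for which it is NP-hard to distinguish instances having a cover of size $t$ from instances in which every cover has size more than $c_0t\ln L$~\cite{RS,DS}. We may assume that $L$ exceeds a large constant. Let $\rho=L^{10}$, and let $Q$ be a prime with $\rho^2\le Q\le2\rho^2$.

\paragraph{The construction}
We first make the sets large and their intersections small. An \emph{item} is a triple $(u,\xi,\eta)\in U\times\F_Q\times\F_Q$. A \emph{carrier} is a pair $(j,y)\in[m]\times\F_Q$. The item \emph{belongs} to the carrier if $u\in S_j$ and $y=\xi+j\eta$. An item belongs to at most $L$ carriers, and at most $LQ$ items belong to a carrier. Two distinct carriers share at most $L$ items, because they determine $(\xi,\eta)$ if they share any. There are also $Q$ \emph{depots}.

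There are at most $L^{42}$ items, carriers and depots in all. Give them distinct labels $g(\cdot)\in\{L,2L,\dots,L^2\}^{42}$. The squared distance between two labels lies between $L^2$ and $L^5$.

The space has three blocks of coordinates. The first has a basis vector $e_\gamma$ for each carrier $\gamma$. The second has a basis vector $f_\delta$ for each depot $\delta$. The third holds the labels. The point set $P_0$ is made up of the following \emph{groups}.
\begin{itemize}
\item The group of an item $\iota$ is the single point $\bigl(\rho\sum_\gamma e_\gamma,\ 0,\ g(\iota)\bigr)$, where the sum is over the carriers to which $\iota$ belongs.
\item The group of a carrier $\gamma$ has $L^6$ copies of $\bigl(\rho e_\gamma,\ \rho f_\delta,\ g(\gamma)\bigr)$ for each depot $\delta$. It has $L^6Q$ points in all.
\item The group of a depot $\delta$ has $L^{12}Q$ copies of $\bigl(0,\ \rho f_\delta,\ g(\delta)\bigr)$.
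\end{itemize}
Then $|P_0|\le3L^{12}Q^2\le L^{53}$. We put $k=(t+1)Q$.

\begin{lemma}\label{lem:yes}
If there is a cover of size $t$, then $P_0$ has a partition into $k$ clusters, each with at least $L^6Q$ points and with $\sigma^2\le3$.
\end{lemma}
\begin{proof}
Call a carrier $(j,y)$ open if $S_j$ is in the cover. Form one cluster from the group of each of the $tQ$ open carriers, and one from the group of each depot. Every item belongs to some open carrier, and we add it to the cluster of one such carrier. For each carrier $\gamma$ that is not open, add the copies of $(\rho e_\gamma,\rho f_\delta,g(\gamma))$ to the cluster of the depot $\delta$.

The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. We bound the three diagonal blocks of $V(\cdot,c)$ for a suitable center $c$, and then use Claim~\ref{cl:basic}(i).

For the cluster of an open carrier $\gamma$, take $c=(\rho e_\gamma,0,g(\gamma))$. Only items contribute to the first block. Its entries are nonnegative, and its row indexed by $\gamma$ is zero. The row of another carrier $\gamma'$ sums to at most $L^2\rho^2$, since $\gamma$ and $\gamma'$ share at most $L$ items and each of these belongs to at most $L$ carriers. So this block has norm at most $L^2\rho^2$. The second block is $L^6\rho^2I$. The third has trace at most $LQ\cdot L^5$. Each norm is at most $L^6Q$, which is at most the size of the cluster.

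For the cluster of a depot $\delta$, take $c=(0,\rho f_\delta,g(\delta))$. The first block is at most $L^6\rho^2I$, and the second is zero. There are at most $LQ$ carriers, so the third block has trace at most $LQ\cdot L^6\cdot L^5$. Each norm is at most $L^{12}Q$, which is at most the size of the cluster.
\end{proof}

For the converse, we show that a tight set can hold many items only if they belong to one carrier.

\begin{claim}\label{cl:dominate}
Let $s$ be a weighted set on $P_0$ with $\sigma(s)^2\le L$. Then one group has more than half of the weight of $s$. If it is the group of a carrier, the items that do not belong to this carrier have total weight at most $8L^{13}$. Otherwise, all items together have weight at most $8L^{13}$.
\end{claim}
\begin{proof}
Suppose that no group has more than half of the weight. Then two independent samples from $s/|s|$ have different labels with probability at least $\frac12$. By Claim~\ref{cl:basic}(ii), the variances of the $42$ label coordinates sum to at least $L^2/4$. So $\sigma(s)^2\ge L^2/168>L$, a contradiction.

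Hence there is a majority group, and $|s|\le2L^{12}Q\le4L^{12}\rho^2$. If it is the group of an item, then $|s|\le2$ and we are done. Otherwise let $v=e_\gamma$ if it is the group of a carrier $\gamma$, and $v=f_\delta$ if it is the group of a depot $\delta$. Along $v$, the majority group has coordinate $\rho$, and the items in question have coordinate $0$. If these items have weight $\omega$, Claim~\ref{cl:basic}(ii) gives $L\ge\omega\rho^2/(2|s|)$. Thus $\omega\le8L^{13}$.
\end{proof}

\begin{lemma}\label{lem:no}
Suppose that every cover has size more than $c_0t\ln L$. Then $P_0$ has no weighted cover by $N\le\frac{c_0}2tQ\ln L$ weighted sets that all have $\sigma^2\le L$.
\end{lemma}
\begin{proof}
Suppose it does. Let $H$ be the set of carriers whose group is the majority group of one of these weighted sets, so that $|H|\le N$. For $(\xi,\eta)\in\F_Q^2$, put $J(\xi,\eta)=\{j:(j,\xi+j\eta)\in H\}$. The average size of $J(\xi,\eta)$ is $|H|/Q\le\frac{c_0}2t\ln L$. For at least half of the pairs, the size is therefore at most $c_0t\ln L$, and the sets $S_j$ with $j\in J(\xi,\eta)$ miss some $u\in U$. The item $(u,\xi,\eta)$ then belongs to no carrier in $H$.

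So at least $Q^2/2$ items belong to no carrier in $H$, and each needs total weight at least $1$. By Claim~\ref{cl:dominate}, together they receive at most $8L^{13}N\le4L^{14}Q\ln L$. This is less than $Q^2/2$, because $Q\ge L^{20}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
It remains to arrange the extra conditions in the Yes case. Let $G=L^{140}$. Form $P$ by replacing each point of $P_0$ with $G$ copies, which have the values $10/G,20/G,\dots,10$ in one new coordinate. Then $L^{140}\le n\le L^{193}$.

\emph{Yes case.} Extend the partition of Lemma~\ref{lem:yes} to the copies. Within a cluster, the new coordinate is independent of the others and has variance less than $9$. So every cluster has $\sigma\le3$. The minimum weight satisfies $w_0\ge1/(3L^6Q)\ge\max(k^{-2},L^{-27})$, and hence $n\ge100/w_0^5$.

To check \wntsc, let $T\subseteq C_j$ have $|T|\ge\sqrt n\log n/100$, and put $\phi=|T|/|C_j|$. Then $\phi G\ge|T|/|P_0|\ge10$. Each value of the new coordinate is taken by at most a $1/(\phi G)$ fraction of $T$. An interval of length $4\phi$ contains at most $0.4\phi G+1$ values, and so at most half of $T$. Taking the interval centered at the mean of $T$ gives $\sigma(T)^2\ge2\phi^2\ge\phi^2\sigma(C_j)^2/125$.

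\emph{No case.} Given a weighted cover of $P$, average the weights over the copies of each point and drop the new coordinate. The result is a weighted cover of $P_0$, and no $\sigma$ has increased. Since $k\le2tQ$, Lemma~\ref{lem:no} shows that every weighted cover of $P$ by at most $\frac{c_0}4k\ln L$ weighted sets has a member with $\sigma>\sqrt L$.

Finally, divide all coordinates by $3$. Since $n\le L^{193}$, the theorem holds with $c=c_0/800$.
\end{proof}

\section*{Appendix}
\subsection*{Missing proof from Section~\ref{sec:prel}}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Call $i$ heavy if $s_i\ge\frac12$, and light if $0<s_i<\frac12$. The sum of $u_iu_i^T$ over the heavy indices is at most $2I$. If there are at least $m$ heavy indices, we take $m$ of them. Otherwise we take them all, and need $r\ge1$ light indices. Since $|s|>m-1$, the light indices have total weight more than $r-1$. If $r=1$, any light index will do. For $r\ge2$, we choose $r$ light indices whose sum has norm at most $16$.

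As long as fewer than $r$ have been chosen, the unchosen light indices have weight more than $(r-1)/2\ge r/4$. Let $u$ be the vector of a random unchosen light index, drawn with probability proportional to $s_i$. Then $\E\,uu^T\preceq\frac4rI$.

Add zero coordinates so that $d\ge r$. For $A\succeq0$ of rank at most $r$, with largest eigenvalues $\lambda_1,\dots,\lambda_r$, and for $\tau>\|A\|$, define
\[
\Psi_\tau(A)=\sum_{j=1}^r\frac1{\tau-\lambda_j}=\tr(\tau I-A)^{-1}-\frac{d-r}\tau .
\]
Let $A$ be the sum of $u_iu_i^T$ over the chosen light indices. We maintain $\|A\|<\tau$ and $\Psi_\tau(A)\le r/8$. This holds initially with $A=0$ and $\tau=8$.

For one step, put $\tau'=\tau+8/r$, $W=(\tau'I-A)^{-1}$ and $\Sigma=\sum_{j\le r}(\tau'-\lambda_j)^{-2}$. Then
\[
\Delta:=\Psi_\tau(A)-\Psi_{\tau'}(A)\ge8\Sigma/r>0 .
\]
The matrices $W-I/\tau'$ and $W^2-I/\tau'^2$ are positive semidefinite, with traces $\Psi_{\tau'}(A)-r/\tau'$ and $\Sigma-r/\tau'^2$. Using $|u|\le1$, we get
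\[
\E\,u^TWu\le\frac1{\tau'}+\frac4r\Bigl(\Psi_{\tau'}(A)-\frac r{\tau'}\Bigr)<\frac12,\qquad
\E\,u^TW^2u\le\frac1{\tau'^2}+\frac4r\Bigl(\Sigma-\frac r{\tau'^2}\Bigr)<\frac\Delta2 .
\]
So some unchosen light vector $u$ has $u^TWu+u^TW^2u/\Delta<1$, and we choose it. Since $u^TWu<1$, we have $\|A+uu^T\|<\tau'$. By the Sherman--Morrison formula,
\[
\Psi_{\tau'}(A+uu^T)=\Psi_{\tau'}(A)+\frac{u^TW^2u}{1-u^TWu}\le\Psi_{\tau'}(A)+\Delta=\Psi_\tau(A).
\]
The invariant is preserved with $\tau'$ in place of $\tau$. After $r$ steps $\tau=16$, which proves the lemma.
\end{proof}

\end{document}
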